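# False discoveries forced by the zero-sum constraint in regression with compositional covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The lasso for log-contrast regression requires its coefficients to sum to zero. We ask what this constraint costs in variable selection when it is true, and show that the cost is governed by the imbalance of the signs. Suppose that $s_+$ of the $p$ coefficients are positive and $s_-\leqslant s_+$ are negative, and put $s=s_++s_-$ and $L=2\log(p/s)$. For compositions formed from independent standard normal log-abundances, with $p/s\to\infty$ and sample size $n\geqslant sL$, any constrained least-squares estimator with a convex permutation-invariant penalty that finds $k$ of the positive coefficients also selects at least $kL-\{s_-L(n-kL)\}^{1/2}-o(sL)$ irrelevant components, however strong the signal. The constrained lasso attains this bound at $k=s_+$. When $\log s=o(\log p)$, the sharp threshold for sign consistency is $2(s_+/s_-)s\log p$, which can be quadratic in $s$. The proofs rest on an inequality of independent interest: for every convex penalty, a debiased form of the estimator has a joint density at most $4n^{1/2}$ times the standard normal density.

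*Some key words*: Compositional data; Convex penalty; False discovery proportion; Kac–Rice formula; Lasso; Log-contrast model; Phase transition; Sign consistency.

## 1. Introduction

In the log-contrast model of Aitchison & Bacon-Shone (1984), a response depends on the logarithms of a set of proportions through coefficients that sum to zero. Lin et al. (2014) fitted this model in high dimensions by imposing the same constraint on the lasso. They showed that the estimator is scale, permutation and selection invariant, and proved sign consistency under an irrepresentability condition. Later work has supplied confidence intervals (Shi et al., 2016), an equivalence with the lasso on all pairwise log-ratios (Bates & Tibshirani, 2019), other convex losses and penalties (Combettes & Müller, 2021), and minimax estimation rates from read counts (Shi et al., 2022). In rates of estimation, the constraint is harmless.

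An example in Lin et al. (2014, § 4) hints that selection may behave differently. For an exactly orthogonal design with $s_+$ positive and $s_-\leqslant s_+$ negative coefficients, the margin in their condition is $2s_-/s$, where $s=s_++s_-$. They observed that the margin is near one when the signs are evenly split. Lopsided signs are natural too, as when many taxa are contrasted with one or two. This raises a question that does not seem to have been studied: with lopsided signs, how many irrelevant components must be selected in order to find the relevant ones, and can a different penalty do better?

We answer the question for the random-design version of their example. Let $L=2\log(p/s)$. For every convex permutation-invariant penalty, true discoveries beyond roughly $(ns_-/L)^{1/2}$ cost about $L$ false discoveries each. We determine the smallest number of false discoveries at full power, including its constant, and show that the constrained lasso attains it. For $\log s=o(\log p)$, the threshold $2s\log p$ for the ordinary lasso (Wainwright, 2009) is multiplied by exactly $s_+/s_-$. Between the two thresholds, the false discovery proportion at full power tends to one, although a lasso without the constraint selects the true model from the same data.

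The closest results concern unconstrained regression. Su et al. (2017) and Bu et al. (2023) studied the trade-off between true and false discoveries for the lasso and for sorted $\ell_1$ penalties. Celentano & Montanari (2022) bounded from below the estimation error of symmetric convex penalties. All three take $n$ proportional to $p$, with a positive fraction of nonzero coefficients. The obstruction found here has a different source and persists when $n/(s\log p)$ is large. The false discoveries that it creates have very small coefficients, so they are hard to count by existing Gaussian comparison methods. We therefore prove a comparison inequality that applies to arbitrary events.

## 2. Invariant convex estimators in the log-contrast model

Let $X=(x_{ij})$ be an $n\times p$ matrix whose rows are compositions, and let $Z=(\log x_{ij})$. The model is

$$y=Z\beta^*+\varepsilon,\qquad 1_p^{\mathrm T}\beta^*=0, \tag{1}$$

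where $\beta^*\neq0$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. We study the estimators

$$\hat\beta\in\arg\min_\beta\left\{\frac1{2n}\|y-Z\beta\|_2^2+R(\beta)\right\},\quad\text{subject to }1_p^{\mathrm T}\beta=0, \tag{2}$$

under the following conditions.

*Condition* 1. The compositions are $x_{ij}=\exp(w_{ij})/\sum_l\exp(w_{il})$, where $W=(w_{ij})$ has independent standard normal entries.

*Condition* 2. The penalty $R:\mathbb R^p\to(-\infty,\infty]$ is nonrandom, convex, lower semicontinuous and invariant under permutations of the coordinates, with $R(0)<\infty$.

Under Condition 1, $Z\beta=W\beta$ whenever $1_p^{\mathrm T}\beta=0$. Unequal mean log-abundances and an intercept can be removed by centring, which only replaces $n$ by $n-1$.

The choice $R(\beta)=\lambda\|\beta\|_1$ gives the constrained lasso of Lin et al. (2014). Condition 2 also admits the elastic net, sorted $\ell_1$ penalties and constraints to symmetric convex sets, and it allows $R$ to be designed with knowledge of $\beta^*$ and $\sigma$. All these estimators are scale and permutation invariant. When the solution is unique they are also selection invariant, provided that a subcomposition is given the restriction of $R$.

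Write $S_+=\{j:\beta_j^*>0\}$, $S_-=\{j:\beta^*_j<0\}$ and $S=S_+\cup S_-$, with sizes $s_+$, $s_-$ and $s$. Changing the sign of $y$ if necessary, we take $s_+\geqslant s_-\geqslant1$. Let $\beta_{\min}=\min_{j\in S}|\beta^*_j|$. We measure selection by

$$k(\hat\beta)=\#\{j\in S_+:\hat\beta_j>0\},\qquad \mathrm{FP}(\hat\beta)=\#\{j\notin S:\hat\beta_j\neq0\}.$$

## 3. A comparison inequality

In this section only, $R$ is any proper lower semicontinuous convex function, $\beta^*$ is any vector, and $y=W\beta^*+\varepsilon$. Let $\hat\beta$ minimize

$$\frac1{2n}\|y-W\beta\|_2^2+R(\beta). \tag{3}$$

Problem (2) has this form once $R$ is set to infinity off the zero-sum hyperplane. When the residual $r=y-W\hat\beta$ is nonzero, define

$$\tau=\left(\frac{\|\hat\beta-\beta^*\|_2^2+\sigma^2}{n}\right)^{1/2},\qquad g=\frac{\hat\beta-\beta^*}{\tau}+\frac{W^{\mathrm T}r}{\|r\|_2},\qquad g_0=\frac{\varepsilon^{\mathrm T}r}{\sigma\|r\|_2}-\frac\sigma\tau . \tag{4}$$

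Thus $\beta^*+\tau g$ is a debiased version of $\hat\beta$. Let $P_0$ denote the standard normal distribution on $\mathbb R^{p+1}$.

**Theorem 1.** *For all $n\geqslant2$, $p\geqslant1$ and Borel sets $E\subset\mathbb R^{p+1}$,*

$$\mathrm{pr}\{\text{some minimizer of (3) has } r\neq0\text{ and }(g,g_0)\in E\}\leqslant 2(\pi n)^{1/2}P_0(E).$$

*Moreover, a minimizer with $r\neq0$ is determined by its $(g,g_0)$ as the unique minimizer of*

$$\frac1{2n}\Big\{n^{1/2}\big(\|\beta-\beta^*\|_2^2+\sigma^2\big)^{1/2}-g^{\mathrm T}(\beta-\beta^*)+\sigma g_0\Big\}_+^2+R(\beta). \tag{5}$$

The order $n^{1/2}$ cannot be improved. If $R=0$ and $p=n-1$, then $g$ is uniform on the ball of radius $n^{1/2}$, and at the boundary its density is asymptotically $(\pi n)^{1/2}$ times the normal density.

With $(g,g_0)$ exactly normal, (5) is essentially the auxiliary problem of the convex Gaussian min-max theorem (Gordon, 1988; Stojnic, 2013; Thrampoulidis et al., 2015). That theorem compares optimal values. It transfers a property of the minimizer when violating the property raises the objective by more than its random fluctuation; see Miolane & Montanari (2021). Bellec & Zhang (2023) obtained normal approximations for one-dimensional projections of debiased convex estimators. Theorem 1 bounds the whole joint distribution, with no assumption on curvature or on the sizes of $n$ and $p$. Its proof uses the Kac–Rice method (Azaïs & Wschebor, 2009), which Asgari et al. (2025) applied to smooth empirical risk minimization in the proportional regime. Here we apply the method to both (3) and (5) and compare the integrands pointwise.

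## 4. Theoretical properties

### 4·1. *A lower bound for all invariant convex penalties*

Recall that $L=2\log(p/s)$. For $n\geqslant sL$ and $0\leqslant k\leqslant s_+$, define

$$F(k)=\big[kL-\{s_-L(n-kL)\}^{1/2}\big]_+,\qquad n^*=\frac{s_+}{s_-}\,sL .$$

The function $F$ is nondecreasing, and $F(s_+)>0$ if and only if $n<n^*$. Our main result is the following.

**Theorem 2.** *For every $\eta\in(0,1)$ there are constants $c,C>0$, depending only on $\eta$, with the following property. Assume Conditions* 1 *and* 2, *$p\geqslant Cs$ and $n\geqslant sL$. Then, with probability at least $1-\exp(-csL)$, every solution of* (2) *satisfies*

$$\mathrm{FP}(\hat\beta)\geqslant F\{k(\hat\beta)\}-\eta sL .$$

Neither the sizes of the coefficients nor the noise level enters the bound. By a union bound, the conclusion also holds with probability tending to one when the penalty is chosen from a fixed list of $\exp\{o(sL)\}$ candidates by any rule. This covers tuning over a grid by crossvalidation, by an information criterion or by an oracle.

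The form of $F$ has a simple explanation, which the proof makes exact. Measure the coefficients in units of $\tau$. To keep most irrelevant components out, the estimator must shrink each of the $k$ discovered coefficients by about $L^{1/2}$. The estimation errors sum to zero, so a total of $kL^{1/2}$ must be made up elsewhere. Their squares sum to less than $n$, so the negative coefficients can make up at most $\{s_-(n-kL)\}^{1/2}$. The remainder falls on irrelevant components, which enter with the majority sign. Each contributes only about $L^{-1/2}$, the mean excess of a normal variable over a threshold near $L^{1/2}$.

**Corollary 1.** *Assume Conditions* 1 *and* 2, *fix $\eta\in(0,1)$, and let $p/s\to\infty$ with $n\geqslant sL$. The following hold with probability tending to one:*

(i) *if $n\leqslant(1-\eta)n^*$, every solution with the correct signs on $S$ has $\mathrm{FP}(\hat\beta)\geqslant\eta sL/5$;*

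(ii) *if $n=o(n^*)$, every solution with at least $\eta s$ correct signs on $S$ has $\mathrm{FP}(\hat\beta)\geqslant\eta sL/2$.*

Since $L\to\infty$, the false discovery proportion tends to one in both cases. With a single negative coefficient, part (ii) applies whenever $sL\leqslant n=o(s^2L)$. Throughout this range, either the estimator finds a vanishing fraction of the relevant components or nearly everything it selects is irrelevant.

### 4·2. *Optimality of the constrained lasso*

For strong signals, the $\ell_1$ penalty attains the lower bound at full power.

**Theorem 3.** *For every $\eta\in(0,1)$ there are constants $c,C>0$, depending only on $\eta$, with the following property. Assume Condition* 1, *$p\geqslant Cs$ and $(1+\eta)sL\leqslant n\leqslant(sL)^2$. Let $R(\beta)=\lambda\|\beta\|_1$, where*

$$\lambda\geqslant C\sigma s_-^{-1/2},\qquad \beta_{\min}\geqslant C\lambda s^{1/2}. \tag{6}$$

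*Then the following hold:*

(i) *with probability at least $1-\exp(-csL)$, every solution of* (2) *has $\mathrm{sgn}(\hat\beta_S)=\mathrm{sgn}(\beta^*_S)$ and $|\mathrm{FP}(\hat\beta)-F(s_+)|\leqslant\eta sL$;*

(ii) *if also $n\geqslant(1+\eta)n^*$, then with probability at least $1-\exp(-csL)-4s^2L(s/p)^{\eta/2}$ every solution has $\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta^*)$.*

If $\log s=o(\log p)$, which includes fixed $s$, the probability in (ii) tends to one. Together with Corollary 1, this identifies

$$n^*\sim2\,(s_+/s_-)\,s\log p$$

as the sharp threshold for sign consistency of the constrained lasso. No penalty satisfying Condition 2 is sign consistent for $sL\leqslant n\leqslant(1-\eta)n^*$. For example, if one tenth of the nonzero coefficients are negative, the threshold is nine times the usual one. At twice the usual threshold, full power then costs about $0{\cdot}57sL$ false discoveries.

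### 4·3. *Selection without the constraint*

The loss is not inherent in compositional data. Let $U=Z(I_p-p^{-1}1_p1_p^{\mathrm T})$ be the matrix of centred log-ratios, and let $\tilde\beta$ minimize $(2n)^{-1}\|y-U\beta\|_2^2+\lambda\|\beta\|_1$ with no constraint. This estimator is scale and permutation invariant. It is not selection invariant, because the centring involves the discarded components; see Susin et al. (2020). The argument of Wainwright (2009) gives the following.

**Proposition 1.** *Fix $\eta\in(0,1)$. Assume Condition* 1, *$\log s=o(\log p)$, $n\geqslant(1+\eta)sL$, and* (6) *with $C\geqslant2\eta^{-1/2}$. Then $\mathrm{pr}\{\mathrm{sgn}(\tilde\beta)=\mathrm{sgn}(\beta^*)\}\to1$, whatever the ratio $s_+/s_-$.*

Hence, for $(1+\eta)sL\leqslant n\leqslant(1-\eta)n^*$, adding one true linear constraint to this lasso raises its false discovery proportion from zero to nearly one.

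## 5. Discussion

The cost of the constraint vanishes to first order when the signs are balanced. The simulations of Lin et al. (2014) used three coefficients of each sign, and so could not reveal it. When imbalance is plausible, Proposition 1 supports selecting without the constraint and imposing it in a refit. Thresholding, adaptive weights and nonconvex penalties also lie outside the scope of Theorem 2.

Our results have three limitations. They describe leading terms as $L\to\infty$, and we have not assessed their accuracy at moderate $p/s$ by simulation. The signal strength in (6) has not been optimized. Finally, the counts are proved only under Condition 1.

A small irrepresentability margin, however, occurs for every design. The condition of Lin et al. (2014) can be written as $|\sum_{i\in S}c_{ij}\,\mathrm{sgn}(\beta_i^*)|\leqslant1-\xi$ for all $j\notin S$, with weights that satisfy $\sum_{i\in S}c_{ij}=1$. Fixing $j$ and placing a single negative sign on the smallest weight gives $\xi\leqslant2/s$. Theorem 1 extends to correlated normal designs by a linear change of variables, so it offers a route to the corresponding counts.

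## Appendix

Throughout, $\|\cdot\|$ denotes the Euclidean norm.

*Proof of Theorem* 1. Let $A=(W,\varepsilon/\sigma)$, an $n\times(p+1)$ standard normal matrix. Define $f(h)=nR(\beta)$ for vectors of the form $h=(\beta^*-\beta,\sigma)$, and $f=\infty$ elsewhere. Problem (3) is to minimize $\|Ah\|^2/2+f(h)$, and $h$ is a minimizer if and only if $u=A^{\mathrm T}Ah$ satisfies $-u\in\partial f(h)$. With $\rho=(h^{\mathrm T}u)^{1/2}=\|r\|$, the vector $\bar g=(g,g_0)$ in (4) equals

$$G_h(u)=u/\rho-n^{1/2}h/\|h\|.$$

Problem (5) is to minimize $Q(h;\bar g)+f(h)$, where $Q(h;\bar g)=(n^{1/2}\|h\|+\bar g^{\mathrm T}h)_+^2/2$ is convex in $h$. For fixed $h$, the map $G_h$ is a diffeomorphism from $\{u:h^{\mathrm T}u>0\}$ onto $\{\bar g:n^{1/2}\|h\|+\bar g^{\mathrm T}h>0\}$, with inverse $\bar g\mapsto\nabla Q(h;\bar g)$. Hence, if $-u\in\partial f(h)$ and $h^{\mathrm T}u>0$, then $h$ minimizes $Q\{\cdot\,;G_h(u)\}+f$, and $Q>0$ at $h$. The norm is strictly convex on the hyperplane where the last coordinate is $\sigma$. The midpoint of $h$ and any other minimizer would therefore have a smaller objective. This proves the second assertion.

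We next use the parametrization of Minty (1962). Let $h(v)$ be the proximal map of $f$, and put $u(v)=h(v)-v$. Each pair with $-u\in\partial f(h)$ arises from exactly one $v\in\mathbb R^{p+1}$. The map $h(v)$ is $1$-Lipschitz and is the gradient of a convex function (Moreau, 1965). For almost every $v$ it thus has a symmetric derivative $J$ with eigenvalues in $[0,1]$. On the open set where $h(v)^{\mathrm T}u(v)>0$, the map $\bar g(v)=G_{h(v)}\{u(v)\}$ is locally Lipschitz, and it is injective by the preceding paragraph. Let $V$ be the preimage of $E$ under this map.

We shall twice use the area formula (Federer, 1969, § 3.2). For a locally Lipschitz map $T$ between manifolds of equal dimension and a measurable $\psi\geqslant0$, it gives $\int_{T(D)}\psi\leqslant\int_D(\psi\circ T)\,|\mathrm{Jac}\,T|$, with equality if $T$ is injective.

First consider the auxiliary problem. Fix a point $v_0\in V$ of differentiability and let $h_0=h(v_0)$. Then

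$$G_{h_0}^{-1}\{\bar g(v)\}=u(v)-\big[\nabla Q\{h(v);\bar g(v)\}-\nabla Q\{h_0;\bar g(v)\}\big]$$

has derivative $-(I-J+HJ)$ at $v_0$, where $H$ is the Hessian of $Q$. Let the columns of $B=B(h)$ form an orthonormal basis of $h^\perp$, chosen smoothly on the half-space where the last coordinate is positive. Direct differentiation gives

$$H=uu^{\mathrm T}/\rho^2+\mu BB^{\mathrm T},\qquad \mu=n^{1/2}\xi,\qquad\xi=\rho/\|h\|.$$

Let $\kappa_h$ be the density of $\nabla Q(h;\bar g)$ on $\{u:h^{\mathrm T}u>0\}$ when $h$ is fixed and $\bar g\sim P_0$. The chain rule and the area formula yield

$$P_0(E)\geqslant\int_V\kappa_h(u)\,|\det(I-J+HJ)|\,\mathrm dv, \tag{A1}$$

where $h$, $u$, $J$ and $H$ are evaluated at $v$.

Now consider the original problem. Let $\mathcal M$ be the manifold of pairs $(\theta,Y)$, where $\theta\in\mathbb R^n$ is a unit vector, $Y\in\mathbb R^{n\times p}$ and $\theta^{\mathrm T}Y=0$. For fixed $h$, the map

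$$\Psi_h(u,\theta,Y)=\theta u^{\mathrm T}/\rho+YB^{\mathrm T}$$

is a diffeomorphism from $\{u:h^{\mathrm T}u>0\}\times\mathcal M$ onto $\{A:Ah\neq0\}$. Its inverse is given by $u=A^{\mathrm T}Ah$, $\theta=Ah/\|Ah\|$ and $Y=(I-\theta\theta^{\mathrm T})AB$. In these coordinates,

$$A^{\mathrm T}A=uu^{\mathrm T}/\rho^2+BY^{\mathrm T}YB^{\mathrm T}. \tag{A2}$$

For fixed $h$ and standard normal $A$, the vector $u$ is independent of $(\theta,Y)$, and $Y^{\mathrm T}Y$ is standard Wishart with $n-1$ degrees of freedom. Denote the density of $u$ by $\pi_h$. All the densities involved are continuous, so their factorization holds pointwise.

The event in the theorem is the image of $V\times\mathcal M$ under $T(v,\theta,Y)=\Psi_{h(v)}\{u(v),\theta,Y\}$. The first component of $\Psi_{h_0}^{-1}\circ T$ is $u(v)-A^{\mathrm T}A\{h(v)-h_0\}$, where $A=T(v,\theta,Y)$. At $v=v_0$, the other components equal $(\theta,Y)$. The derivative of this composite map at $v=v_0$ is therefore block triangular, with determinant $\pm\det(I-J+A^{\mathrm T}AJ)$. By the area formula, the probability of the event is at most

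$$\int_V\pi_h(u)\,E_Y|\det(I-J+A^{\mathrm T}AJ)|\,\mathrm dv, \tag{A3}$$

with $A^{\mathrm T}A$ given by (A2).

It remains to compare the integrands in (A1) and (A3). Under both $\pi_h$ and $\kappa_h$ we have $u=\xi^2h+\xi\|h\|B\zeta$, with $\zeta\sim N(0,I_p)$ independent of $\xi$. In the first case $\xi$ has the $\chi_n$ density, and in the second it has the $N(n^{1/2},1)$ density restricted to $\xi>0$. Hence

$$\frac{\pi_h(u)}{\kappa_h(u)}=\frac{(2\pi)^{1/2}\,\xi^{n-1}\exp(n/2-\mu)}{2^{n/2-1}\Gamma(n/2)}. \tag{A4}$$

For positive semidefinite $M$, we have $\det(I-J+MJ)=\det(I-J+J^{1/2}MJ^{1/2})\geqslant0$. Put $K=I-J+J^{1/2}uu^{\mathrm T}J^{1/2}/\rho^2$, and suppose first that $K$ is invertible. Let $d_m\geqslant0$ be the $m$th elementary symmetric function of the eigenvalues of $B^{\mathrm T}J^{1/2}K^{-1}J^{1/2}B$. The law of $Y^{\mathrm T}Y$ is rotation invariant, and its principal minors of order $m$ have mean $(n-1)\cdots(n-m)$. Therefore

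$$\begin{aligned}\det(I-J+HJ)&=\det K\,\sum_m\mu^md_m,\\ E_Y\det(I-J+A^{\mathrm T}AJ)&=\det K\sum_{m\leqslant n-1}\frac{(n-1)!}{(n-1-m)!}\,d_m .\end{aligned}$$

Since $\mu^{l}/l!\leqslant e^\mu$ for every $l$, the second expression is at most $\Gamma(n)\mu^{1-n}e^{\mu}$ times the first. This inequality extends to singular $K$ by continuity. On multiplying by (A4), all dependence on $\xi$ cancels. The integrand in (A3) is thus at most that in (A1) times

$$\frac{(2\pi)^{1/2}\,n^{(1-n)/2}\,e^{n/2}\,\Gamma(n)}{2^{n/2-1}\Gamma(n/2)}\leqslant2(\pi n)^{1/2}.$$

The last step uses $\Gamma(n)/\Gamma(n/2)\leqslant2^{(n-1)/2}(n/e)^{n/2}$, which holds because the remainder in Stirling's formula is decreasing. □

The proofs of Theorems 2 and 3 use a common event. Let $\bar\Phi$ be the standard normal tail function, and define $a_*$ by $(p-s)\bar\Phi(a_*)=3sL$. As $p/s\to\infty$, we have $a_*/L^{1/2}\to1$. Also $a_*<L^{1/2}$ for large $p/s$, because $p\bar\Phi(L^{1/2})\leqslant s$. Put

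$$N_\pm(a)=\#\{j\notin S:\pm g_j>a\},\qquad M_\pm(a)=\sum_{j\notin S}(\pm g_j-a)_+ .$$

For $\delta\in(0,1)$, let $\mathcal G_\delta$ be the set of $(g,g_0)$ such that, for both signs,

$$N_\pm(a_*)\geqslant2sL,\qquad N_\pm(L^{1/2})\leqslant\delta sL, \tag{A5}$$

$$|N_\pm(a)-L^{1/2}M_\pm(a)|\leqslant\delta sL\quad(a\geqslant a_*), \tag{A6}$$

$$g_0^2+\sum_{j\in S}g_j^2+\sum_{j\notin S}(|g_j|-a_*)_+^2\leqslant\delta^2sL. \tag{A7}$$

On this set,

$$\sum_{j\in S}|g_j|\leqslant\delta sL^{1/2},\qquad M_\pm(a)\leqslant2\delta sL^{1/2}\quad(a\geqslant L^{1/2}). \tag{A8}$$

**Lemma A1.** *There are constants $c,C>0$, depending only on $\delta$, such that $p\geqslant Cs$ implies $a_*\geqslant(1-\delta)L^{1/2}$ and $P_0(\mathcal G_\delta)\geqslant1-\exp(-csL)$.*

*Proof.* The first claim was noted above. For $a\geqslant a_*$, the excess of a standard normal variable over $a$, given that it is positive, is stochastically smaller than an exponential variable of rate $a$. The left-hand side of (A7) therefore has mean at most $15s$ for large $p/s$. Its square root is $1$-Lipschitz, so Gaussian concentration gives (A7) with the required probability.

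For the same reason, when $a\geqslant a_*$, the summands of $N_\pm(a)$ and $L^{1/2}M_\pm(a)$ have $m$th moments at most $2^mm!\,\bar\Phi(a_*)$. By Bernstein's inequality, each sum is within $\delta sL/6$ of its mean except with probability $2\exp(-csL)$. The sums are monotone in $a$, and their means decrease continuously from at most $6sL$ to zero. A grid of $O(1/\delta)$ points thus gives a deviation of at most $\delta sL/3$ uniformly over $a\geqslant a_*$. This proves (A5).

The normal mean excess over $a$ is asymptotic to $1/a$, so the means of the two sums differ by $o(sL)$ uniformly on $[a_*,L^{1/2}]$. Beyond $L^{1/2}$, both means are at most $s$. This proves (A6). □

*Proof of Theorem* 2. If $n\geqslant n^*$, then $F=0$ and there is nothing to prove. Otherwise $n\leqslant s^2L$. Take $\delta=(\eta/5)^2$. Theorem 1 and Lemma A1 show, after adjusting $c$ and $C$, that with probability at least $1-\exp(-csL)$ every solution with $r\neq0$ has $(g,g_0)\in\mathcal G_\delta$.

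If $r=0$, then $\varepsilon=W(\hat\beta-\beta^*)$. Almost surely, $\varepsilon$ is not in the span of fewer than $n$ columns of $W$. Hence $\mathrm{FP}(\hat\beta)\geqslant n-s\geqslant sL-s$, which suffices once $L\geqslant1/\eta$. We may therefore assume that $r\neq0$ and that $k=k(\hat\beta)\geqslant1$.

Write $e=(\hat\beta-\beta^*)/\tau$ and $t=W^{\mathrm T}r/\|r\|$, so that

$$g=e+t,\qquad\sum_je_j=0,\qquad\|e\|^2<n. \tag{A9}$$

A positive multiple of $t$ is a subgradient at $\hat\beta$ of the penalty with the constraint included. This function is unchanged when two coordinates are swapped, so the subgradient inequality gives $(t_i-t_j)(\hat\beta_i-\hat\beta_j)\geqslant0$ for all $i$ and $j$.

Let $a=\min\{t_j:\hat\beta_j>0\}$. If $\hat\beta_j>0$, then $e_j\leqslant g_j-a$, and if in addition $j\notin S$, then $g_j>a$. If $j\notin S$ and $\hat\beta_j\leqslant0$, then $e_j\leqslant0$ and $t_j\leqslant a$, so $g_j\leqslant a$. It follows that

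$$\#\{j\notin S:\hat\beta_j>0\}=N_+(a),\qquad\sum_{j\notin S}e_j\leqslant M_+(a). \tag{A10}$$

If $a<a_*$, then (A5) gives $\mathrm{FP}(\hat\beta)\geqslant2sL\geqslant F(k)$. Suppose that $a\geqslant a_*$, and let $\mathcal K=\{j\in S_+:\hat\beta_j>0\}$. By (A8),

$$-\sum_{j\in\mathcal K}e_j\geqslant ka-\delta sL^{1/2}\geqslant(k-2\delta s)L^{1/2}.$$

Since $e_j^2\geqslant-2L^{1/2}e_j-L$, this implies $\sum_{j\in\mathcal K}e_j^2\geqslant(k-4\delta s)L$. By (A9) and the Cauchy–Schwarz inequality,

$$\sum_{j\in S_-}e_j\leqslant\{s_-(n-kL+4\delta sL)\}^{1/2}\leqslant\{s_-(n-kL)\}^{1/2}+2\delta^{1/2}sL^{1/2}.$$

Finally, $e_j<0$ on $S_+\setminus\mathcal K$. As the $e_j$ sum to zero, (A10) and the last two displays give

$$L^{1/2}M_+(a)\geqslant kL-\{s_-L(n-kL)\}^{1/2}-4\delta^{1/2}sL .$$

By (A6) and (A10), $\mathrm{FP}(\hat\beta)\geqslant N_+(a)\geqslant F(k)-5\delta^{1/2}sL$, as required. □

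*Proof of Corollary* 1. In case (i), $s_-L(n-s_+L)\leqslant(1-\eta)s_+^2L^2$, so $F(s_+)\geqslant\eta s_+L/2\geqslant\eta sL/4$. In case (ii), $s_-=o(s)$ and $(s_-Ln)^{1/2}=o(sL)$. Since $k(\hat\beta)\geqslant\eta s-s_-$, we obtain $F\{k(\hat\beta)\}\geqslant\{\eta-o(1)\}sL$. In both cases, apply Theorem 2 with $\eta/20$ in place of $\eta$. □

*Proof of Theorem* 3. Take $\delta=\eta^2/100$. Almost surely $r\neq0$, because $r=0$ would force $\hat\beta$ to minimize the penalty, giving $y=0$. Also $2(\pi n)^{1/2}\leqslant4sL$. By Theorem 1 and Lemma A1, it is enough to find the minimizer of (5) for each $(g,g_0)\in\mathcal G_\delta$ and check its properties. The lower bound in (i) then follows from Theorem 2.

Let $\gamma=\sum_{j\in S}g_j$. For $\nu\geqslant\nu_0=-sL^{1/2}/2$, define $a$ and $b$ by

$$s_+a-M_+(a)-\gamma=\nu=s_-b-M_-(b). \tag{A11}$$

The outer expressions are continuous increasing bijections of $\mathbb R$. By (A5), (A6) and (A8), they are less than $\nu_0$ at $a_*$ and greater than $\nu_0$ at $L^{1/2}$. Thus $a$ and $b$ increase continuously to infinity from initial values in $(a_*,L^{1/2})$. Define

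$$e_j=\begin{cases}g_j-a,&j\in S_+,\\ g_j+b,&j\in S_-,\\ (g_j-a)_+-(-g_j-b)_+,&j\notin S.\end{cases}$$

Then $\sum_je_j=0$ by (A11). With $D=(s_+a^2+s_-b^2)^{1/2}$, inequality (A7) gives $|\,\|e\|-D\,|\leqslant\delta n^{1/2}$.

At $\nu_0$ we have $D^2\leqslant sL\leqslant n/(1+\eta)$, so $\|e\|<(1-\delta)n^{1/2}$. Hence there is an interval $[\nu_1,\nu_2]$ on which $\|e\|$ passes from $(1-\delta)n^{1/2}$ to $n^{1/2}$, lying strictly between these values in the interior. On this interval,

$$(1-4\delta)n\leqslant D^2\leqslant4n. \tag{A12}$$

We claim that, on the same interval,

$$L^{1/2}\{M_+(a)+M_-(b)\}\leqslant F(s_+)+13\delta sL/\eta. \tag{A13}$$

By (A12), $D^2>sL$, so at least one of $a$ and $b$ exceeds $L^{1/2}$. If both are at least $L^{1/2}$, then (A8) gives the claim. If $b<L^{1/2}<a$, then (A11), (A8) and $s_-\leqslant s_+$ give $M_-(b)\leqslant3\delta sL^{1/2}$, and the claim again follows. If $a<L^{1/2}<b$, then (A12) and $n-s_+L\geqslant\eta n/2$ give

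$$s_-b\geqslant(1-8\delta/\eta)\{s_-(n-s_+L)\}^{1/2}.$$

Substituting into $M_+(a)=s_+a-s_-b-\gamma+M_-(b)$ and using (A8) proves (A13).

For $\nu\in[\nu_1,\nu_2)$, set

$$\tau=\sigma(n-\|e\|^2)^{-1/2},\qquad\beta=\beta^*+\tau e,\qquad\Lambda=n-g^{\mathrm T}e+g_0(n-\|e\|^2)^{1/2}.$$

At this $\beta$, the expression in braces in (5) equals $\tau\Lambda$ and has gradient $e-g$. For $j\notin S$, we have $g_je_j=\{a_*+(|g_j|-a_*)_+\}|e_j|$. Therefore (A7) and the Cauchy–Schwarz inequality give

$$\big|\Lambda-n+a_*\{M_+(a)+M_-(b)\}\big|\leqslant\delta n.$$

Together with (A13) and $F(s_+)\leqslant sL$, this yields $\eta n/4\leqslant\Lambda\leqslant2n$.

At $\nu_1$ we have $\tau\leqslant\sigma(\delta n)^{-1/2}$ and $a+b\leqslant4(n/s_-)^{1/2}$, so $\tau\Lambda(a+b)<2n\lambda$ if the constant in (6) is large enough. As $\nu$ increases to $\nu_2$, this product tends to infinity. We may therefore choose $\nu$ such that

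$$\tau\Lambda(a+b)=2n\lambda. \tag{A14}$$

Then $\tau(a+b)\leqslant8\lambda/\eta$. For $j\in S$, we have $|e_j|\leqslant\delta(sL)^{1/2}+a+b\leqslant2s^{1/2}(a+b)$, so $|\beta_j-\beta^*_j|\leqslant16\lambda s^{1/2}/\eta<\beta_{\min}$. Thus $\beta$ has the correct signs on $S$.

Consequently $g_j-e_j$ equals $a$ where $\beta_j>0$, equals $-b$ where $\beta_j<0$, and lies in $[-b,a]$ elsewhere. By (A14), $n^{-1}\tau\Lambda(g-e)$ belongs to $\lambda\,\partial\|\beta\|_1+\mathbb R1_p$. Hence $\beta$ minimizes (5) under the zero-sum constraint, and so equals $\hat\beta$. By (A6) and (A13),

$$\mathrm{FP}(\hat\beta)=N_+(a)+N_-(b)\leqslant F(s_+)+\eta sL,$$

which proves (i).

For (ii), let $a_1=\{(1+\eta/2)L\}^{1/2}$. Suppose that $a\leqslant a_1$. Then $s_-b\leqslant(1+6\delta)s_+a_1$; this is immediate if $b<L^{1/2}$, and otherwise follows from (A11), (A8) and $s\leqslant2s_+$. Similarly, $b\leqslant a_1$ implies $a\leqslant(1+6\delta)a_1$. In either case,

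$$D^2\leqslant(1+6\delta)^2(1+\eta/2)n^*<(1-4\delta)(1+\eta)n^*,$$

which contradicts (A12). Both thresholds thus exceed $a_1$, and a false discovery requires $\max_j|g_j|>a_1$. This event has $P_0$-probability at most $p\exp(-a_1^2/2)=s(s/p)^{\eta/2}$. A further application of Theorem 1 completes the proof. □

*Proof of Proposition* 1. We have $y=U\beta^*+\varepsilon$, and the rows of $U$ are independent $N(0,I_p-p^{-1}1_p1_p^{\mathrm T})$. Let $\omega=\mathrm{sgn}(\beta_S^*)$, and consider the vector that vanishes off $S$ and has

$$\tilde\beta_S=\beta_S^*+(U_S^{\mathrm T}U_S)^{-1}(U_S^{\mathrm T}\varepsilon-n\lambda\omega).$$

Since $s/n\to0$ and $s/p\to0$, the extreme eigenvalues of $U_S^{\mathrm T}U_S/n$ tend to one in probability. By (6), $\|\tilde\beta_S-\beta_S^*\|\leqslant\{1+o_{\mathrm p}(1)\}\lambda s^{1/2}$, so the signs on $S$ are correct with probability tending to one. The residual $r$ satisfies $U_S^{\mathrm T}r=n\lambda\omega$ and

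$$\frac{\|r\|^2}{(n\lambda)^2}\leqslant\{1+o_{\mathrm p}(1)\}\frac{s+\sigma^2/\lambda^2}{n}\leqslant\frac{1+\eta/2+o_{\mathrm p}(1)}{2(1+\eta)\log p}.$$

For $j\notin S$, the column $U_j$ equals $-U_S1_s/(p-s)$ plus a centred normal vector independent of $(U_S,\varepsilon)$, whose entries are independent with variance at most one. Given $(U_S,\varepsilon)$, the variable $U_j^{\mathrm T}r/(n\lambda)$ is therefore normal with mean $O(s/p)$ and variance at most $\|r\|^2/(n\lambda)^2$. A union bound gives $\max_{j\notin S}|U_j^{\mathrm T}r|<n\lambda$ with probability tending to one. The optimality conditions then hold strictly and $U_S$ has full column rank, so this vector is the unique solution. □
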